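# The Value of Extra Defenders in Max-Vertex-Coverage Interdiction under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Randomized Max-Vertex-Coverage Interdiction (RMVCI) problem of Wang and Wang, a leader protects a random independent set of one matroid, and a follower attacks an independent set of another. The follower collects the weight of the edges covered by unprotected attacked vertices. Wang and Wang give a 2-approximation. We ask what the leader can achieve in polynomial time with $t$ teams, each protecting an independent set, compared with the optimal randomized use of one team.

The follower's problem is APX-hard, so no number of teams allows the leader to certify a near-optimal value. We show that the leader can nevertheless find a near-optimal strategy. A linear program that enlarges the matroids of *both* players gives ratio $1+2/\sqrt t+2/t$, and a pure strategy attains $1+O(1/\sqrt t)$. Against a cardinality-constrained follower the ratio improves to $1+4/(t-1)$.

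Both rates are optimal unless $\mathrm{NP}=\mathrm{RP}$. More generally, for edges of size at most $r$ and all $r,t\ge2$, the best ratio is $1+\Theta(\min\{1,\sqrt{r/t}\})$ for a matroid-constrained follower and $1+\Theta(\min\{1,r/t\})$ for a cardinality-constrained follower.

## 1 Introduction

An interdiction problem asks a leader to spend limited resources so that a follower, who moves second, gains as little as possible. When the follower's problem is hard to approximate, the leader cannot even estimate the quality of a proposed defense.

Approximation algorithms usually respond by replacing the follower's value with a tractable estimate. Wang and Wang [19] formulate this as a general framework of surrogate value functions. A surrogate that can be evaluated in polynomial time must lose the follower's inapproximability factor, and the framework passes this loss on to the leader. The loss also persists in the bicriteria guarantee of Chen, Wu and Zhang [5] for packing constraints, however much the leader's budget is enlarged.

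It is not clear that this loss is necessary, since the leader has to produce a strategy and need not know its value. This paper shows that, for vertex coverage, a constant-factor increase in resources makes the loss arbitrarily small, and it determines how large an increase is needed.

### 1.1 The problem and our results

In RMVCI, an independent set of the leader's matroid describes what one team of defenders can protect. Let $\mathrm{OPT}$ be the payoff conceded by the best randomized use of one team. We study the following question.

> How many teams does a polynomial-time leader need in order to concede at most $(1+\varepsilon)\,\mathrm{OPT}$?

If the leader's matroid has rank zero, computing $\mathrm{OPT}$ includes maximum $k$-vertex coverage, which is APX-hard [14]. Hence for small $\varepsilon$, unless $\mathrm P=\mathrm{NP}$, an algorithm cannot accompany its strategy with an upper bound on its value that is at most $(1+\varepsilon)\mathrm{OPT}$. Our analysis therefore compares the two strategies directly. It converts each attack on the algorithm's strategy into an almost equally good attack on the optimal strategy.

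**Our contributions.** We allow edges of size at most $r$, so graphs are the case $r=2$.

- With $t$ teams, we obtain ratio $1+2\sqrt{(r-1)/t}+r/t$ for arbitrary matroids (Theorem 1). The algorithm solves the surrogate of [19] as if the follower had about $\sqrt{(r-1)t}$ teams. Without this change, the surrogate can lose a factor arbitrarily close to 2 for every $t$.
- With $O(r/\varepsilon^2)$ teams, a pure strategy achieves ratio $1+\varepsilon$ (Theorem 2).
- On graphs, two teams already give ratio $1.563$ (Theorem 3).
- If the follower's matroid is uniform, $O(r/\varepsilon)$ teams give ratio $1+\varepsilon$ (Theorem 4).
- For small $\varepsilon$, both $r/\varepsilon^2$ and $r/\varepsilon$ are optimal up to absolute constants unless $\mathrm{NP}=\mathrm{RP}$ (Theorems 5 and 6). The first lower bound holds even when each team protects a single vertex.

**Organization.** Section 2 defines the model. Section 3 shows how to modify the follower's attacks. Section 4 gives the algorithms, and Section 5 gives the matching lower bounds.

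### 1.2 Related work

The model, its 2-approximation and the reformulation through marginal probabilities are due to Wang and Wang [19]. They leave their more accurate surrogate, of factor $4/3$, unsolved because it involves pairwise protection probabilities. We know of no earlier study of RMVCI with additional resources.

**Interdiction with a larger budget.** Burch et al. [2] and Chestnut and Zenklusen [6] trade budget against quality when the follower's problem has a suitable linear description. Given a $\rho$-approximation for a packing-constrained follower, Chen, Wu and Zhang [5] obtain ratio $\rho t/(t-1)$ with $t$ times the budget. The first part of Theorem 3 is a threshold rounding of this kind. Such guarantees tend to $\rho$ as $t$ grows, whereas those of Theorems 1, 2 and 4 tend to 1.

**Coverage and approximate kernels.** On graphs, the follower's problem has a $4/3$-approximation [10, 19], and Rezazadeh [15] obtains better factors under spectral conditions. Building on Manurangsi [11] and Huang and Sellier [10], Sellier [17] proved that a set of maximum total degree in the $\tau$-fold union of a matroid contains a $(1-(r-1)/\tau)$-approximate solution. Section 3 is a variant of that argument, proved in the form we need. The new step is to apply it to both players at a saddle point, which bounds the damage that an unknown optimal leader can do to the kernel.

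**Hardness of search.** Our reductions use the PCP theorem, the isolation theorem of Valiant and Vazirani [18], and the long code [1]. The pruning argument of Lemma 6 is familiar from work on membership comparable sets; see Ogihara [12].

## 2 Preliminaries and problem formulation

**Matroids.** Matroids are given by independence oracles. For a matroid $\mathcal M=(V,\mathcal I)$ with $|V|=n$, let $\mathrm{rk}$ be its rank function and $\mathcal P$ its independent-set polytope. We write $\chi^T$ for the incidence vector of $T$, $c(T)=\sum_{v\in T}c_v$ for a vector $c$ on $V$, and $z^+=\max\{z,0\}$. Boldface letters denote random sets. We use three standard facts.

**(F1)** The unions of $t$ independent sets form a matroid $(V,\mathcal I^t)$ with polytope $\mathcal P^t=t\mathcal P\cap[0,1]^n$. In polynomial time one can test membership in $\mathcal I^t$ and partition a member into $t$ independent sets [16].

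**(F2)** For each $y\in\mathcal P$ there is a random independent set $\mathbf R$ such that $\Pr[\mathbf R\cap T=\varnothing]\le\prod_{v\in T}(1-y_v)$ for all $T\subseteq V$ [4].

**(F3)** Matroid polytopes can be separated in polynomial time. Over rational polytopes with separation oracles, one can solve linear programs, find saddle points of bi-affine functions, and write points as convex combinations of vertices, all in polynomial time [3, 9].

**RMVCI with $t$ teams.** Let $G=(V,E)$ be a hypergraph with edges of size at most $r$, where $r\ge2$, and rational weights $w_e\ge0$. The *coverage* $w(T)$ is the total weight of the edges that meet $T$, and $d_v=w(\{v\})$ is the *degree* of $v$. For all $T,T'\subseteq V$,
$$
w(T)\le w(T')+d(T\setminus T'). \tag{2.1}
$$

The leader and the follower have matroids $(V,\mathcal I_l)$ and $(V,\mathcal I_f)$, with polytopes $\mathcal P_l$ and $\mathcal P_f$. An *attack* is a member of $\mathcal I_f$. A *$t$-team strategy* is a distribution $\pi$ on $\mathcal I_l^t$, and its value is
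$$
\mathrm{val}(\pi)=\max_{A\in\mathcal I_f}\ \mathbb E_{\mathbf S\sim\pi}\,w(A\setminus\mathbf S).
$$
We identify a pure strategy with the set it protects. Let $\mathrm{OPT}$ be the minimum value of a one-team strategy. Throughout, $\mathbf S^*$ is drawn from an optimal one-team strategy, independently of all other random sets.

An *$(\alpha,t)$-approximation* is a polynomial-time algorithm that explicitly lists a $t$-team strategy of value at most $\alpha\,\mathrm{OPT}$. Our algorithms are deterministic, and they remain polynomial when $r$ and $t$ are part of the input. Our lower bounds hold for fixed $r$ and $t$, even against randomized algorithms that succeed with probability $2/3$.

## 3 The follower's problem

Call a maximum-weight member of $\mathcal I^\tau$ a *kernel*. The first lemma replaces the part of an independent set that lies outside a kernel by a thinly spread part of the kernel. It will be applied to the matroids of both players.

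**Lemma 1.** *Let $c\ge0$, let $\tau\ge1$ be an integer, and let $K$ have maximum $c$-weight in $\mathcal I^\tau$. For every $A\in\mathcal I$ there is $Z\subseteq K\setminus A$ such that*
$$
\chi^{A\cap K}+\tfrac1\tau\chi^Z\in\mathcal P
\qquad\text{and}\qquad
c(A\setminus K)\le\tfrac1\tau c(Z).
$$

*Proof.* Partition $K$ into independent sets $K_1,\dots,K_\tau$. Put $B=A\cap K$, and for $\sigma>0$ put $V_\sigma=\{v:c_v\ge\sigma\}$.

Each $K_i\cap V_\sigma$ spans every $v\in V_\sigma\setminus K$. Otherwise, either $K_i+v$ is independent, or its circuit contains an element $u\notin V_\sigma$. Replacing $K_i$ by $K_i+v$ or by $K_i+v-u$ would then increase the weight of $K$.

Starting from $B$, scan $K_i\setminus A$ in order of nonincreasing weight and add each element that preserves independence. Let $Z_i$ be the set of added elements. Then $B\cup(Z_i\cap V_\sigma)$ spans $B\cup(K_i\cap V_\sigma)$, so it spans the independent set $B\cup((A\setminus K)\cap V_\sigma)$. Hence
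$$
|Z_i\cap V_\sigma|\ge|(A\setminus K)\cap V_\sigma|.
$$
Integrating over $\sigma$ gives $c(Z_i)\ge c(A\setminus K)$.

Let $Z$ be the disjoint union of the $Z_i$. The vector in the statement is the average of the vectors $\chi^{B\cup Z_i}$, so it lies in $\mathcal P$. ∎

A thinly spread attack rarely covers an edge twice, so it collects almost all of its degree. From now on, put
$$
\lambda=1+\frac{r-1}{\tau}.
$$

**Lemma 2.** *If $B$ and $Z$ are disjoint and $\chi^B+\frac1\tau\chi^Z\in\mathcal P_f$, then*
$$
\mathbb E\Big[w(B\setminus\mathbf S^*)+\tfrac1\tau d(Z\setminus\mathbf S^*)\Big]\le\lambda\,\mathrm{OPT}.
$$

*Proof.* Apply (F2) to the given vector to obtain a random attack $\mathbf R$. Then $\mathbb E\,w(\mathbf R\setminus\mathbf S^*)\le\mathrm{OPT}$. Fix an outcome $S^*$ and an edge $e$, and let $j=|(e\cap Z)\setminus S^*|$. It suffices to show that $e$ contributes at most $\lambda w_e\Pr[\mathbf R\setminus S^*\text{ meets }e]$ to the bracket.

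If $e$ meets $B\setminus S^*$, this probability is 1 and $j\le r-1$. The contribution is $w_e(1+j/\tau)\le\lambda w_e$.

Otherwise the contribution is $w_ej/\tau$, and we may assume $j\ge1$. Since $(1-1/\tau)^{j-1}(1+(j-1)/\tau)\le1$, the probability is at least
$$
1-(1-1/\tau)^j\ \ge\ 1-\frac{1-1/\tau}{1+(j-1)/\tau}\ =\ \frac{j/\tau}{1+(j-1)/\tau}\ \ge\ \frac{j}{\lambda\tau}.\qquad∎
$$

## 4 The leader's interdiction problem

For positive integers $s$ and $\tau$, consider the game
$$
\min_{p\in\mathcal P_l^s}\ \max_{x\in\mathcal P_f^\tau}\ \sum_{v\in V}d_vx_v(1-p_v). \tag{4.1}
$$
For $s=\tau=1$, this is the marginal surrogate of [19].

### 4.1 The limitation of enlarging only the leader

The obvious way to use $t$ teams is to take $s=t$ and $\tau=1$. This does not improve the factor 2.

To see why, join $u_1$ and $u_2$ by an edge of weight 1. Give a vertex $v$ a pendant edge of weight $1-\varepsilon$, and give each of $z_1,\dots,z_t$ a pendant edge of weight $\varepsilon/t$. The follower may attack two of $u_1,u_2,v$ together with all the $z_i$. A team may protect one of $v,z_1,\dots,z_t$.

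The inner maximum in (4.1) is $2+\frac\varepsilon t\sum_i(1-p_{z_i})$, so the unique minimizer spends all teams on the $z_i$. The attack $\{u_1,v\}$ then gains $2-\varepsilon$. A single team placed at $v$ concedes only $1+\varepsilon$.

The surrogate overrates the pair $u_1,u_2$ and consequently ignores $v$. Taking $\tau>1$ makes the follower's alternatives visible to the leader.

### 4.2 Enlarging both players

Compute a saddle point $(p,x)$ of (4.1). By (F3), decompose $p$ and $x$ into random sets $\mathbf S\in\mathcal I_l^s$ and $\mathbf K\in\mathcal I_f^\tau$ with these marginals, drawn independently. Define
$$
a_v=d_vx_v,\qquad c_v=d_v(1-p_v).
$$
The vector $p$ maximizes $a\cdot p$ over $\mathcal P_l^s$, and $x$ maximizes $c\cdot x$ over $\mathcal P_f^\tau$. Hence every outcome of $\mathbf S$ has maximum $a$-weight in $\mathcal I_l^s$, and every outcome of $\mathbf K$ has maximum $c$-weight in $\mathcal I_f^\tau$.

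The key point is that the optimal leader protects little of the part of $\mathbf K$ that the algorithm leaves exposed.

**Lemma 3.** *Let $h\ge1$ be an integer, and let $T$ have maximum $a$-weight in $\mathcal I_l^h$. Then*
$$
\mathbb E\,d\big((\mathbf K\cap\mathbf S^*)\setminus T\big)\le\frac{\lambda\tau}{h}\,\mathrm{OPT}.
$$
*Moreover, $\mathbb E\,c(\mathbf K\cap\mathbf S^*)\le\frac{\lambda\tau}{s}\,\mathrm{OPT}$.*

*Proof.* Lemma 1, applied to the leader's matroid, gives $a(\mathbf S^*\setminus T)\le\frac1h a(V\setminus\mathbf S^*)$. Since $\mathbf K$ has marginals $x$,
$$
\mathbb E\,d\big((\mathbf K\cap\mathbf S^*)\setminus T\big)
=\mathbb E\,a(\mathbf S^*\setminus T)
\le\tfrac1h\,\mathbb E\,a(V\setminus\mathbf S^*)
=\tfrac1h\,\mathbb E\,d(\mathbf K\setminus\mathbf S^*).
$$
Each outcome $K$ satisfies $\frac1\tau\chi^K\in\mathcal P_f$. Lemma 2 with $B=\varnothing$ and $Z=K$ therefore bounds the last expectation by $\lambda\tau\,\mathrm{OPT}$.

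For the second claim, take $h=s$ and average the first claim over the outcomes $T$ of $\mathbf S$. ∎

**Theorem 1.** *For all positive integers $t$ and $\tau$, the distribution $\pi$ of $\mathbf S$ obtained with $s=t$ satisfies*
$$
\mathrm{val}(\pi)\le\Big(1+\frac{r-1}\tau\Big)\Big(1+\frac\tau t\Big)\mathrm{OPT}.
$$
*In particular, there is a $\big(1+2\sqrt{(r-1)/t}+r/t,\ t\big)$-approximation.*

*Proof.* Fix an attack $A$. Let $\mathbf B=A\cap\mathbf K$, and let $\mathbf Z$ be the set given by Lemma 1 for $A$, $\mathbf K$ and $c$. Both are functions of $\mathbf K$. By (2.1),
$$
\mathbb E\,w(A\setminus\mathbf S)
\le\mathbb E\big[w(\mathbf B\setminus\mathbf S)+c(A\setminus\mathbf K)\big]
\le\mathbb E\big[w(\mathbf B\setminus\mathbf S)+\tfrac1\tau c(\mathbf Z)\big].
$$
We now replace $\mathbf S$ by $\mathbf S^*$. By (2.1) and $c\le d$,
$$
w(\mathbf B\setminus\mathbf S)\le w(\mathbf B\setminus\mathbf S^*)+d\big((\mathbf B\cap\mathbf S^*)\setminus\mathbf S\big),
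\qquad
c(\mathbf Z)\le d(\mathbf Z\setminus\mathbf S^*)+c(\mathbf Z\cap\mathbf S^*).
$$
Averaged over $\mathbf S$, the term $d((\mathbf B\cap\mathbf S^*)\setminus\mathbf S)$ equals $c(\mathbf B\cap\mathbf S^*)$. Since $\mathbf B$ and $\mathbf Z$ are disjoint subsets of $\mathbf K$, we obtain
$$
\mathbb E\,w(A\setminus\mathbf S)
\le\mathbb E\big[w(\mathbf B\setminus\mathbf S^*)+\tfrac1\tau d(\mathbf Z\setminus\mathbf S^*)\big]+\mathbb E\,c(\mathbf K\cap\mathbf S^*).
$$
Lemmas 2 and 3 bound the right-hand side by $\lambda(1+\tau/t)\mathrm{OPT}$. For the last assertion, take $\tau=\lceil\sqrt{(r-1)t}\,\rceil$. ∎

Note that the algorithm uses $G$ only through $r$ and the degrees.

### 4.3 A pure strategy

The same saddle point yields a single protected set with the same order of guarantee. Since the best pure one-team strategy has value at least $\mathrm{OPT}$, this result also applies to interdiction without randomization.

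**Theorem 2.** *For every integer $k\ge2$, one can compute in polynomial time a set $T\in\mathcal I_l^{rk^2}$ with $\mathrm{val}(T)\le\big(1+\frac5{k-1}\big)\mathrm{OPT}$.*

*Proof.* Solve (4.1) with $s=k$ and $\tau=(r-1)k$, so that $\lambda=1+1/k$. Let $T_1=\{v:p_v\ge1/k\}$. Since $\chi^{T_1}\le kp\in k^2\mathcal P_l$, (F1) gives $T_1\in\mathcal I_l^{k^2}$. Let $T_2$ have maximum $a$-weight in $\mathcal I_l^{k\tau}$. Then $T=T_1\cup T_2$ uses at most $k^2+k\tau=rk^2$ teams.

It suffices to bound $w(A)$ for attacks $A$ disjoint from $T$. Put $\kappa=k/(k-1)$, so that $d_v\le\kappa c_v$ for all $v\in A$. With $\mathbf B$ and $\mathbf Z$ as above,
$$
\begin{aligned}
w(A)&\le w(\mathbf B)+\tfrac\kappa\tau c(\mathbf Z)\\
&\le\kappa\big[w(\mathbf B\setminus\mathbf S^*)+\tfrac1\tau d(\mathbf Z\setminus\mathbf S^*)\big]
+d\big((\mathbf K\cap\mathbf S^*)\setminus T_2\big)+\tfrac\kappa\tau c(\mathbf K\cap\mathbf S^*).
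\end{aligned}
$$
Taking expectations and using Lemmas 2 and 3 bounds $w(A)$ by $\mathrm{OPT}$ times
$$
\lambda\Big(\kappa+\frac1k+\frac\kappa k\Big)=1+\frac{3+1/k}{k-1}+\frac{k+1}{k^2}\le1+\frac5{k-1}.\qquad∎
$$

### 4.4 A small number of teams

When $t$ is small, a relaxation gives a better bound. We eliminate joint protection probabilities by assuming the correlation most favorable to the leader, as in the Lovász extension. For $q\in\mathcal P_l$, define
$$
g_q(A)=\sum_{e\in E}w_e\max_{v\in e\cap A}(1-q_v),
$$
where an empty maximum is 0, and
$$
\Lambda(q)=\max\Big\{\sum_{e\in E}w_e\sum_{v\in e}(1-q_v)z_{ev}\ :\ y\in\mathcal P_f,\ \ 0\le z_{ev}\le y_v,\ \ \sum_{v\in e}z_{ev}\le1\Big\}.
$$
By (F3), we can compute $\Lambda^*=\min_{q\in\mathcal P_l}\Lambda(q)$ and a minimizer. Put $\beta=1-(1-1/r)^r$, and note that $\beta>1/2$.

**Lemma 4.** *Every attack $A$ satisfies $g_q(A)\le\Lambda(q)$. Moreover, $\Lambda^*\le\mathrm{OPT}/\beta$.*

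*Proof.* For the first claim, take $y=\chi^A$. For each edge $e$ that meets $A$, put $z_{ev}=1$ for one vertex attaining the maximum in $g_q(A)$.

For the second, let $q$ be the marginals of $\mathbf S^*$, let $(y,z)$ attain $\Lambda(q)$, and obtain $\mathbf R$ from $y$ by (F2). We use the inequality $1-\prod_{v\in T}(1-y_v)\ge\beta\min\{1,y(T)\}$, valid for $|T|\le r$ [8]. With $e_\sigma=\{v\in e:1-q_v>\sigma\}$, it gives
$$
\sum_{v\in e}(1-q_v)z_{ev}
\le\int_0^1\min\{1,y(e_\sigma)\}\,d\sigma
\le\frac1\beta\int_0^1\Pr[\mathbf R\cap e_\sigma\ne\varnothing]\,d\sigma
=\frac1\beta\,\mathbb E\max_{v\in e\cap\mathbf R}(1-q_v).
$$
Thus $\beta\Lambda(q)\le\mathbb E\,g_q(\mathbf R)$. Finally, $g_q(A)\le\mathbb E\,w(A\setminus\mathbf S^*)\le\mathrm{OPT}$ for every attack $A$. ∎

**Theorem 3.** *For $t\ge2$, one can compute in polynomial time a set $T\in\mathcal I_l^t$ with*
$$
\mathrm{val}(T)\le\frac t{t-1}\Lambda^*\le\frac{t}{(t-1)\beta}\,\mathrm{OPT}.
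$$
*For graphs there is also an $(\alpha,2)$-approximation with $\alpha=\frac43(4-2\sqrt2)<1.563$.*

*Proof.* Let $q$ minimize $\Lambda$. The set $T=\{v:q_v\ge1/t\}$ belongs to $\mathcal I_l^t$ by (F1). Every $v\notin T$ has $1-q_v>1-1/t$, so $w(A\setminus T)\le\frac t{t-1}g_q(A)$. Lemma 4 gives the first claim.

For graphs, let the two teams draw independently from a one-team strategy with marginals $q$. An edge with a single attacked endpoint $v$ is lost with probability $(1-q_v)^2\le1-q_v$. Now suppose both endpoints $u,v$ are attacked, and put $\mu=\min\{q_u,q_v\}$. By inclusion–exclusion, the edge is lost with probability at most
$$
(1-q_u)^2+(1-q_v)^2-\big((1-q_u-q_v)^+\big)^2.
$$
This expression is nonincreasing in each variable. For $\mu\ge1/2$, it is at most $2(1-\mu)^2\le1-\mu$. For $\mu<1/2$, it is at most
$$
1-2\mu^2=(1-\mu)\Big(4-2(1-\mu)-\frac1{1-\mu}\Big)\le(4-2\sqrt2)(1-\mu).
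$$
Hence an attack $A$ gains at most $(4-2\sqrt2)g_q(A)$. Apply Lemma 4 with $\beta=3/4$. ∎

### 4.5 A cardinality-constrained follower

Suppose now that the follower may attack any $k$ vertices. We find a price $\theta$ that the follower can earn with every spare vertex against the optimal leader. A vertex whose expected exposed degree is at most $\theta$ can then be replaced without loss, which removes the term $(r-1)/\tau$ from the analysis.

**Lemma 5.** *Let the follower's matroid be uniform. Given a rational $U\ge0$ and an integer $s\ge2$, one can compute in polynomial time an $s$-team strategy $\pi$ such that*
$$
\mathrm{val}(\pi)\le\mathrm{OPT}+\frac{rU}{s-1}\qquad\text{whenever }\mathrm{OPT}\le U.
$$

*Proof.* By linear programming, find the least $\theta\ge0$ for which some $q\in\mathcal P_l$ satisfies
$$
\sum_{v\in V}\big(d_v(1-q_v)-\theta\big)^+\le rU, \tag{4.2}
$$
and fix such a $q$. Put $\bar p_v=(1-\theta/d_v)^+$ if $d_v>0$, and $\bar p_v=0$ otherwise. Let $p$ maximize $d\cdot p$ subject to $p\in s\mathcal P_l$ and $p\le\bar p$. Output an $s$-team strategy $\pi$ with marginals $p$.

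Let $D=\{v:p_v<\bar p_v\}$. Every $v\notin D$ satisfies $d_v(1-p_v)\le\theta$. We first show that
$$
d(I\cap D)\le\frac{rU}{s-1}\qquad\text{for all }I\in\mathcal I_l. \tag{4.3}
$$
Call $X$ *tight* if $p(X)=s\,\mathrm{rk}_l(X)$. Tight sets are closed under union and intersection. Each $v\in D$ lies in a tight set, since otherwise $p_v$ could be increased. Let $X_v$ be the smallest one.

Every $u\in X_v-v$ has $p_u>0$, since otherwise $X_v-u$ would be tight. Also, every tight set containing $v$ contains $u$. We can therefore move a little mass from $u$ to $v$, and the optimality of $p$ gives $d_u\ge d_v$.

For $\sigma>0$, let $V_\sigma=\{v:d_v\ge\sigma\}$ and $X=\bigcup_{v\in D\cap V_\sigma}X_v$. Then $X$ is tight and $D\cap V_\sigma\subseteq X\subseteq V_\sigma$. Hence
$$
(s-1)|I\cap D\cap V_\sigma|\le(s-1)\,\mathrm{rk}_l(X)\le p(X)-q(X)\le\sum_{v\in V_\sigma}(\bar p_v-q_v)^+.
$$
The integral of the right-hand side over $\sigma$ is $\sum_vd_v(\bar p_v-q_v)^+$, which equals the left-hand side of (4.2). This proves (4.3).

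Now assume $\mathrm{OPT}\le U$. Write $g(B)=\mathbb E\,w(B\setminus\mathbf S^*)$, and let $q^*$ be the marginals of $\mathbf S^*$. We claim that
$$
g(B)+\theta(k-|B|)\le\mathrm{OPT}\qquad\text{whenever }|B|\le k. \tag{4.4}
$$
Let $|B|<k$ and $\mu=\max_v\,(g(B+v)-g(B))\ge0$. The quantity
$$
\delta_v=d_v(1-q_v^*)-\big(g(B+v)-g(B)\big)
$$
is the expected weight of the edges covered by both $\{v\}\setminus\mathbf S^*$ and $B\setminus\mathbf S^*$. Thus $\delta_v\ge0$ and $\sum_v\delta_v\le r\,g(B)\le rU$. It follows that (4.2) holds with $(q^*,\mu)$ in place of $(q,\theta)$, so $\mu\ge\theta$. Adding a best vertex $k-|B|$ times proves (4.4).

Finally, let $A$ be an attack, $B=A\cap D$ and $\mathbf S\sim\pi$. By (2.1),
$$
\mathbb E\,w(A\setminus\mathbf S)\le w(B)+\theta|A\setminus B|\le g(B)+\theta(k-|B|)+\mathbb E\,d(\mathbf S^*\cap D).
$$
Inequalities (4.3) and (4.4) complete the proof. ∎

**Theorem 4.** *Let the follower's matroid be uniform. For graphs and $t\ge2$, there is a $(1+\frac4{t-1},\,t)$-approximation. For every $r$ and $t\ge4$, there is a $(1+\frac{4r}{t-3},\,t)$-approximation.*

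*Proof.* For graphs, let $U$ be the value of (4.1) with $s=\tau=1$. Since $w(T)\le d(T)\le2w(T)$ for all $T$, we have $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. Apply Lemma 5 with $s=t$.

In general, let $U=2\Lambda^*\le4\,\mathrm{OPT}$. Theorem 3 gives a two-team set $T$ with $\mathrm{val}(T)\le U$. Apply Lemma 5 with $s=t-2$, and add $T$ to every outcome. If $\mathrm{OPT}\le U$, the lemma gives the bound. Otherwise the value is at most $U<\mathrm{OPT}$. ∎

## 5 Matching lower bounds

Section 4 shows that the hardness of estimating $\mathrm{OPT}$ does not by itself prevent the leader from playing well. Our reductions instead hide the right target among $M$ candidates, so that any good strategy reveals a short list containing it.

### 5.1 Two tools

**Lemma 6.** *Fix $M\ge3$. Suppose that a randomized polynomial-time procedure receives $M$ Boolean formulas and always lists at most $M/3$ of them. Suppose also that, whenever exactly one formula is satisfiable, it lists that formula with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.*

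*Proof.* By [18], it suffices to find, in randomized polynomial time, the satisfying assignment of a formula $\phi$ that has exactly one. Let $\phi$ have $\nu$ variables. Maintain a set of distinct assignment prefixes of equal length, starting with the empty prefix.

In each of $\nu$ rounds, extend every prefix by both possible bits. While at least $M$ prefixes remain, choose $M$ of them and substitute each into $\phi$. Run the procedure $C\nu$ times on these formulas, and discard a prefix that is listed least often.

The discarded prefix is listed in at most a third of the runs. If the correct prefix is among the $M$, then exactly one formula is satisfiable, so by a Chernoff bound it is discarded with probability $2^{-\Omega(C\nu)}$. There are at most $M\nu$ discards. For a large constant $C$, the satisfying assignment therefore survives with probability at least $2/3$, and we can check all survivors. ∎

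The second tool is the gap theorem for 3SAT with five occurrences per variable [7]. Combined with the usual graph having one triangle per clause, it gives the following.

**(F4)** There are an absolute rational constant $\gamma\in(0,1/2]$ and a polynomial-time map from formulas $\psi$ to graphs $H(\psi)$ of maximum degree at most 6, with the following property. If $H(\psi)$ has $3N$ vertices, then its largest stable set has size $N$ when $\psi$ is satisfiable, and at most $(1-\gamma)N$ otherwise.

For any constant number of formulas, taking disjoint copies lets us assume that $N$ is the same for all of them and that $\gamma N$ is an integer. All edges of these graphs receive weight 1. To *pad* a vertex to a given degree, we join it to a new pendant vertex by an edge of the required weight.

### 5.2 A matroid-constrained follower

We hide the target among $(r-1)m^2$ candidates, while the value of the game is only $O(m)$ times the gain from finding it. The long code makes this possible by letting the candidates of a group share their gadgets.

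**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for all fixed $r\ge2$ and $t\ge1$, a $\big(1+c_0\min\{1,\sqrt{r/t}\},\,t\big)$-approximation implies $\mathrm{NP}=\mathrm{RP}$. This holds even if the leader's matroid has rank one and the follower's is a partition matroid.*

*Proof.* Put
$$
m=\Big\lceil\sqrt{72t/(\gamma(r-1))}\Big\rceil,\qquad \ell=(r-1)m,\qquad M=m\ell\ge72t/\gamma.
$$
Consider formulas $\phi_{ij}$ for $i\in[m]$ and $j\in[\ell]$, of which only $\phi_{i^*j^*}$ is satisfiable.

*Construction.* For each $J\subseteq[\ell]$, group $i$ contains a *block* $H_{iJ}=H(\bigvee_{j\in J}\phi_{ij})$, where the empty disjunction is false. Put
$$
k=2^{\ell-1}N,\qquad k'=(1-\gamma/2)k,\qquad\theta=m+7.
$$
Each group has $6k$ block vertices. Group $i$ also contains *switches* $v_{i0},v_{i1},\dots,v_{i\ell}$.

For each vertex $u$ of $H_{iJ}$, divide the switches $v_{ij}$ with $j\in\{0,\dots,\ell\}\setminus J$ into at most $m+1$ classes of size at most $r-1$. Each class, together with $u$, forms an edge of weight 1.

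So far, block vertices have degree at most $\theta$ and switches have degree at most $6k$. Pad every block vertex to degree $\theta+1$, every $v_{ij}$ with $j\ge1$ to degree $6k$, and every $v_{i0}$ to degree $6k+k'$.

The follower may attack at most $k$ block vertices in total and at most one switch in each group. A team may protect one switch $v_{ij}$ with $j\ge1$. Neither player may use any other vertex. Since $\ell$ is constant, the construction takes polynomial time.

*Protecting the target.* We claim that protecting $v^*=v_{i^*j^*}$ concedes at most
$$
W=\theta k+m(6k+k')\le15mk.
$$
Let $A$ be an attack that avoids $v^*$. Define its *profit* as $w(A)$ minus $\theta$ times the number of its block vertices. It suffices to bound the profit by $m(6k+k')$.

If a block vertex of $A$ shares an edge with another vertex of $A$, deleting it lowers $w(A)$ by at most $\theta$, so the profit does not decrease. We may thus assume that no edge contains two vertices of $A$. The profit of a group is then the number of its attacked block vertices, plus the degree of its attacked switch if there is one. There are three cases for group $i$.

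- If no switch is attacked, the profit is at most $6k$.
- If $v_{i0}$ is attacked, no block vertex of the group is attacked, and the profit is $6k+k'$.
- If $v_{ij}\ne v^*$ with $j\ge1$ is attacked, then $A$ meets only the $2^{\ell-1}$ blocks $H_{iJ}$ with $j\in J$, each in a stable set. At least half of these blocks come from unsatisfiable formulas: all of them if $i\ne i^*$, and those with $j^*\notin J$ if $i=i^*$. The profit is at most $6k+k'$.

This proves the claim, so $\mathrm{OPT}\le W$.

*Missing the target.* Let $A^*$ consist of $v^*$, the switches $v_{i0}$ with $i\ne i^*$, and a stable set of size $N$ in each $H_{i^*J}$ with $j^*\in J$. This attack is feasible, and no edge contains two of its vertices. Therefore
$$
w(A^*)=(\theta+1)k+6k+(m-1)(6k+k')=W+\gamma k/2.
$$
The only protectable vertex of $A^*$ is $v^*$, which has degree $6k$. A strategy that protects $v^*$ with probability less than $\gamma/24$ thus has value greater than
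$$
W+\frac{\gamma k}4\ge\Big(1+\frac\gamma{60m}\Big)\mathrm{OPT}.
$$

Given a $(1+\frac\gamma{60m},t)$-approximation, list the formulas whose switches it protects with probability at least $\gamma/24$. There are at most $24t/\gamma\le M/3$ of them, and the satisfiable formula is among them whenever the algorithm succeeds. Lemma 6 applies. Since $m=O(\max\{1,\sqrt{t/r}\})$, the theorem follows. ∎

### 5.3 A cardinality-constrained follower

A uniform matroid cannot impose one choice per group. We use overlapping edges to make a second choice unprofitable.

**Theorem 6.** *There is an absolute constant $c_1>0$ such that, for all fixed $r\ge2$ and $t\ge1$, a $\big(1+c_1\min\{1,r/t\},\,t\big)$-approximation for uniform follower matroids implies $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Put $m=\lceil234t/(\gamma(r-1))\rceil$ and $M=m(r-1)$. Consider formulas $\phi_{ij}$ for $i\in[m]$ and $j\in[r-1]$, of which only $\phi_{i^*j^*}$ is satisfiable.

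*Construction.* Group $i$ contains the blocks $H_{ij}=H(\phi_{ij})$, each on $b=3N$ vertices. Put $N'=(1-\gamma)N\ge b/6$. The group also contains a block $H_{i0}$ on $b$ vertices, which is a disjoint union of $N'$ unit-weight cliques of size at most 6.

Every choice of one vertex from each of the $r$ blocks of a group forms a *cross edge* of weight $6/b^{r-1}$. These edges add 6 to the degree of each block vertex. Pad every block vertex to degree 13.

The follower may attack any $k=N+(m-1)N'$ vertices. A team may protect any $b$ vertices from the blocks $H_{ij}$ with $j\ge1$.

*Protecting the target.* Protect all of $H_{i^*j^*}$, and let $A$ be an attack that avoids this block. Define its profit as $w(A)-12|A|$. Deleting a pendant vertex from $A$ does not decrease the profit. Neither does deleting a vertex that has an attacked neighbor in its own block. We may thus assume that $A$ consists of stable sets of the blocks, each of size at most $N'$.

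If these sets have sizes $n_0,\dots,n_{r-1}$ in some group, the profit of that group is
$$
-5\sum_jn_j+6b\Big(1-\prod_j(1-n_j/b)\Big).
$$
This expression is affine in each variable, so its maximum over $[0,N']^r$ is attained at a corner. Let $h_z$ be its value when $z$ coordinates equal $N'$ and the rest are 0. Then $h_0=0$, $h_1=N'$, and
$$
h_{z+1}-h_z=N'\big(6(1-N'/b)^z-5\big)\le0\qquad\text{for }z\ge1.
$$
Each group therefore has profit at most $N'$. Hence $\mathrm{OPT}\le W:=12k+mN'\le13mN$.

*Missing the target.* Let $A^*$ consist of maximum stable sets of $H_{i^*j^*}$ and of every $H_{i0}$ with $i\ne i^*$. It has $k$ vertices, no two in a common edge, so $w(A^*)=13k=W+\gamma N$. A strategy that protects fewer than $\gamma N/26$ vertices of $H_{i^*j^*}$ in expectation thus has value greater than
$$
W+\frac{\gamma N}2\ge\Big(1+\frac\gamma{26m}\Big)\mathrm{OPT}.
$$

A $t$-team strategy protects at most $3Nt$ vertices, so at most $78t/\gamma\le M/3$ blocks reach this threshold. List their formulas and apply Lemma 6. Since $m=O(\max\{1,t/r\})$, the theorem follows. ∎

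### 5.4 Combining the bounds

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $r,t\ge2$. The infimum of the ratios $\alpha$ for which an $(\alpha,t)$-approximation exists is*
$$
1+\Theta\big(\min\{1,\sqrt{r/t}\}\big)
$$
*for general matroids, and*
$$
1+\Theta\big(\min\{1,r/t\}\big)
$$
*when the follower's matroid is uniform. The implied constants are absolute.*

*Proof.* Theorems 5 and 6 give the lower bounds. Theorem 3 gives ratio at most 4 for all $r$ and $t\ge2$, which suffices when $t\le\max\{3,r\}$. For larger $t$, Theorem 1 gives ratio at most $1+3\sqrt{r/t}$, and Theorem 4 gives ratio at most $1+16r/t$ for a uniform follower. ∎

## 6 Discussion and future directions

With additional teams, finding a good defense is easier than evaluating it. The follower's hardness still has a cost, which is now measured in resources. On graphs, ratio $1+\varepsilon$ requires $\Theta(1/\varepsilon)$ teams against a cardinality-constrained follower and $\Theta(1/\varepsilon^2)$ teams against a matroid-constrained one.

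Three questions remain. First, our bounds match only up to constant factors in the excess over 1, so the exact ratio for two teams is open. Second, Theorem 4 uses randomization, and we do not know whether a pure strategy with $O(1/\varepsilon)$ teams can be found efficiently against a cardinality-constrained follower. Third, Theorem 1 relies mainly on a kernel that can be found by linear optimization. Other APX-hard follower problems with such kernels may admit similar guarantees.
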